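# Damped Bootstrap Policy Iteration for Stochastic Linear Quadratic Tracking with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap policy iteration computes the optimal feedback gain of a stochastic linear system with constant coefficients, without an initial stabilizing gain. We extend it to arbitrary bounded predictable coefficients in a general filtration, with state- and control-dependent noise. The state weight is positive semidefinite, the control weight is uniformly positive definite, and policies are evaluated exactly. With one added damping factor, the stabilization phase terminates if and only if the system is uniformly stabilizable, and we bound its length explicitly. The second phase preserves stability and converges to the optimal cost over stable trajectories, with no detectability assumption. Under a coercivity condition, which is necessary for a stabilizing Riccati solution to exist, the convergence is quadratic and uniform in time and sample point. An example shows that the result covers systems that no bounded gain can stabilize.

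## I. Introduction

Policy iteration (PI) replaces a Riccati equation by a sequence of linear Lyapunov equations. It converges quadratically for time-invariant systems, both deterministic [2] and stochastic [3], but it must start from a stabilizing feedback gain (FBG). Discount and homotopy methods obtain such a gain by shifting the system until it is stable and then withdrawing the shift [4]–[6].

For Itô systems, Zhang and Jia [7] solve a full Riccati equation at each value of the shift. The bootstrap policy iteration (B-PI) of Chen, Xu and Wang [1] uses only one Lyapunov equation per value. For constant coefficients, under stabilizability and exact detectability, [1, Theorem 2] states that B-PI finds a stabilizing gain in finitely many steps and then converges to the optimal one.

This leaves two issues. The first is termination. The shift moves by an amount inversely proportional to the current value matrix, so these matrices must be kept under control. The proof in [1] uses their maximum over the first phase, which is shown to be finite only if that phase is finite. The later analysis of Cao, Wang and Cao [8, Proposition 2] takes their uniform boundedness as a hypothesis.

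The second issue is the restriction to constant coefficients, which excludes time-varying plants, regime switching and stochastic volatility. With random coefficients, the Riccati equation becomes the backward stochastic Riccati equation (BSRE) of Bismut [9]. Peng [10] solved it by quasi-linearization, which is PI, when the control does not enter the noise that drives the coefficients. Without this restriction, the improved gain contains the martingale integrand of the value process and need not be bounded.

Tang [11], [12] proved general solvability by other methods. Extensions treat jumps [13], indefinite weights [14], and infinite-horizon and ergodic costs [15], [16]. Recent iterative schemes concern scalar-valued equations [17] or impose an additional structural condition on the iterates [18]. We know of no convergence proof of PI for the general matrix BSRE, even on a finite horizon.

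This paper addresses both issues for bounded predictable coefficients and standard weights.

1. We damp the shift update of [1] when the policy changes by a large amount. The first phase still solves one linear equation per step. We prove that its value processes are uniformly bounded for every stabilizable system, and we bound the number of steps.
2. We prove that the second phase converges under stabilizability alone. Whenever a stabilizing solution of the BSRE exists, it converges quadratically. Finite-horizon quasi-linearization is a special case.

The proofs use no existence theorem for the BSRE. They rest on an a priori estimate for the gains (Lemma 2) and a lower bound on the progress of one PI step (Lemma 4).

Section II sets up the problem, and Section III gives the algorithm and the main theorem. Section IV contains an example, and Section V concludes. The longer proofs are in the Appendix.

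*Notation.* We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\|G\|_R^2:=G^\top RG$. Conditional expectation given $\mathcal F_t$ is $\mathbb E_t$. For a process $G$, $\|G\|_\infty$ is the essential supremum of $|G|$, and
$$\|G\|_*:=\sup_{t\ge0}\Big\|\mathbb E_t\int_t^{t+1}|G|\,ds\Big\|_{L^\infty},\qquad \|G\|_{\rm b}:=\big\||G|^2\big\|_*^{1/2}.$$
The BMO-type norm $\|\cdot\|_{\rm b}$ is complete on predictable processes, and $\|GG'\|_*\le\|G\|_{\rm b}\|G'\|_{\rm b}$. For constant matrices, all three process norms equal $|G|$. Boldface denotes block repetition, as in $\mathbf P:=I_d\otimes P$. The symbol $\doteq$ means equality up to the differential of a local martingale.

## II. Problem formulation and preliminaries

### A. Problem formulation

Let $(\mathcal F_t)_{t\ge0}$ be any filtration satisfying the usual conditions, and let $w$ be a $d$-dimensional $(\mathcal F_t)$-Brownian motion. The plant $\mathcal S$ is
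$$dx=(Ax+Bu)\,ds+\sum_{j=1}^d(C_jx+D_ju)\,dw_j,\qquad y=Hx,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $C$ and $D$ be the vertical stacks of the $C_j$ and the $D_j$. The coefficients, the weights $Q\ge0$ and $R$, and the reference $y_d$ are bounded predictable processes, and $R$ is uniformly positive definite.

Fix $x(0)=x_0$. A predictable control is *admissible* if $\mathbb E\int_0^T|u|^2ds<\infty$ for all $T$ and $\mathbb E|x(T)|^2=o(T)$.

**Problem 1.** Minimize, over admissible controls,
$$P_d(u)=\limsup_{T\to\infty}\frac1{2T}\,\mathbb E\int_0^T\big(\|y-y_d\|_Q^2+\|u\|_R^2\big)\,ds.\tag{2}$$

An *initial pair* $(t,\xi)$ consists of $t\ge0$ and $\xi\in L^2(\mathcal F_t;\mathbb R^n)$. It is a *unit pair* if $\mathbb E|\xi|^2=1$. A *trajectory* from $(t,\xi)$ is a solution $z=(x,u)$ of (1) on $[t,\infty)$ with $x(t)=\xi$, where $u$ is predictable and pathwise locally square integrable. With $\mathcal Q:=H^\top QH$, put
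$$\|z\|_2^2:=\mathbb E\int_t^\infty|z|^2ds,\qquad \langle z,\tilde z\rangle:=\mathbb E\int_t^\infty(x^\top\mathcal Q\tilde x+u^\top R\tilde u)\,ds,\qquad J(z):=\langle z,z\rangle .$$
We call $z$ *stable* if $\|z\|_2<\infty$. Let $V(t,\xi)$ be the infimum of $J$ over stable trajectories from $(t,\xi)$.

**Definition 1.** A *gain* is a predictable, pathwise locally square integrable process $K$ with values in $\mathbb R^{m\times n}$. It is *stabilizing* if, for some constant $c$, the closed-loop trajectory $u=-Kx$ from every initial pair satisfies $\|z\|_2^2\le c\,\mathbb E|\xi|^2$.

**Assumption 1 (stabilizability).** There is $\kappa\ge1$ such that every initial pair has a trajectory with $\|z\|_2^2\le\kappa\,\mathbb E|\xi|^2$.

**Assumption 2 (coercivity).** There is $\mu\ge1$ such that every stable trajectory satisfies $\|z\|_2^2\le\mu(\mathbb E|\xi|^2+J(z))$.

*Remark 1.* Assumption 1 asks only for open-loop controls. Assumption 2 holds if $H^\top QH$ is uniformly positive definite. Both follow from the hypotheses of [1]; see Corollary 1.

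### B. Optimality analysis

Let $\mathcal P$ be the space of bounded, symmetric, adapted càdlàg processes of the form
$$dP=\dot P\,ds+\sum_j\Lambda_j\,dw_j+dM.\tag{3}$$
Here $\dot P$ and the $\Lambda_j$ are predictable, $|\dot P|$ and $|\Lambda_j|^2$ are pathwise locally integrable, and $M$ is a local martingale with $[M,w_j]=0$. Let $\Lambda$ be the stack of the $\Lambda_j$. In drifts and gains, $P$ is replaced by its left limit, which changes it only on a null set of times.

Write $P[t,\xi]:=\mathbb E\,\xi^\top P(t)\xi$. Testing with $\xi=1_Fv$, where $F\in\mathcal F_t$ and $v\in\mathbb R^n$, shows that these numbers determine $P$ and the matrix order. If $P\ge0$, their supremum over unit pairs is $\|P\|_\infty$.

For a gain $K$, put $A_K=A-BK$ and $C_K=C-DK$, and define
$$\mathcal L_K(P):=\dot P+A_K^\top P+PA_K+C_K^\top\mathbf PC_K+C_K^\top\Lambda+\Lambda^\top C_K.\tag{4}$$
Along the closed loop, $d(x^\top Px)\doteq x^\top\mathcal L_K(P)x\,ds$. For $P\ge0$, define
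$$\Upsilon=\Upsilon(P):=R+D^\top\mathbf PD,\qquad \mathcal K(P):=\Upsilon^{-1}(B^\top P+D^\top\mathbf PC+D^\top\Lambda),\tag{5}$$
and $\mathcal R(P):=\mathcal L_0(P)+\mathcal Q-\|\mathcal K(P)\|_\Upsilon^2$. Completing the square gives
$$\mathcal L_K(P)+\|K\|_R^2+\mathcal Q=\mathcal R(P)+\|K-\mathcal K(P)\|_\Upsilon^2.\tag{6}$$
For any two trajectories and $K'=\mathcal K(P)$, the product rule gives
$$d(x^\top P\tilde x)+(x^\top\mathcal Q\tilde x+u^\top R\tilde u)\,ds\doteq\big[x^\top\mathcal R(P)\tilde x+(u+K'x)^\top\Upsilon(\tilde u+K'\tilde x)\big]ds.\tag{7}$$
The BSRE is
$$\mathcal R(P^*)=0,\qquad 0\le P^*\in\mathcal P.\tag{8}$$
A solution is *stabilizing* if $K^*=\mathcal K(P^*)$ is stabilizing.

As in [1], the feedback and feedforward terms separate. The following verification result follows the dual-equation approach of [15]; see also [16]. Appendix F proves it in the present setting.

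**Theorem 1.** *Suppose that (8) has a stabilizing solution $P^*$. Then there is a bounded $\mathbb R^n$-valued process $\varphi$ of the form (3), with stacked integrand $\psi$, such that*
$$\dot\varphi+A_{K^*}^\top\varphi+C_{K^*}^\top\psi=H^\top Qy_d.\tag{9}$$
*Problem 1 is solved by*
$$u^*=-K^*x-f,\qquad f:=\Upsilon(P^*)^{-1}(B^\top\varphi+D^\top\psi).\tag{10}$$

Since (9) is linear, the main task is to compute $K^*$.

## III. Main results

### A. Useful operators and lemmas

Fix $\gamma>\alpha_0>0$ and a matrix $\Theta>0$. Choose $L\ge1$ such that
$$|A|+\tfrac\gamma2,\ |B|,\ |C|,\ |D|,\ |H^\top QH|\le L,\qquad L^{-1}I\le R,\Theta\le LI.\tag{11}$$
Set
$$c_0:=80L^2,\qquad\beta(p):=176\,nL^6p^2.$$

Following [1], let $\mathcal S_\alpha$, $0\le\alpha\le\gamma$, be the plant with $A$ replaced by $A_\alpha=A-\frac12(\gamma-\alpha)I$. Denote its set of stabilizing gains by $\mathcal Z_\alpha$. Its Lyapunov operator is $\mathcal L_K^\alpha(P)=\mathcal L_K(P)-(\gamma-\alpha)P$.

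In Lemmas 1–4, all notions of Section II refer to a fixed $\mathcal S_\alpha$ and a fixed weight $\mathcal Q\in\{\Theta,H^\top QH\}$. Policy evaluation is the linear backward equation
$$\mathcal L_K^\alpha(P)+\|K\|_R^2+\mathcal Q=0,\qquad P\in\mathcal P.\tag{12}$$

**Lemma 1.** *Let $z$ be a trajectory from $(t,\xi)$, let $\sigma\in[t,\infty]$ be a stopping time, and put $\mathcal N=\mathbb E|\xi|^2+\mathbb E\int_t^\sigma|z|^2ds$. For predictable $G$ with $\|G\|_*<\infty$,*
$$\mathbb E\sup_{t\le s\le\sigma}|x(s)|^2\le c_0\mathcal N,\qquad \mathbb E\int_t^\sigma|G||x|^2ds\le c_0\|G\|_*\mathcal N.\tag{13}$$
*If $z$ is stable, then $x(s)\to0$ almost surely.*

**Lemma 2.** *Let $P\in\mathcal P$ satisfy $0\le P\le pI$ with $p\ge1$, and suppose that $\Delta:=-\mathcal R(P)\ge0$. Then*
$$\|\Delta\|_*\le\beta(p).\tag{14}$$
*Moreover, $\|\mathcal K(P)\|_{\rm b}$ and $\|\Lambda\|_{\rm b}$ are bounded by a polynomial in $n,L,p$.*

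**Lemma 3.**

1) *If $K\in\mathcal Z_\alpha$, then (12) has a unique solution, called the value of $K$. It satisfies $P[t,\xi]=J(z)$ along the closed loop, so $P\ge0$.*

2) *Let $P$ and $\Delta$ be as in Lemma 2, and let $K'=\mathcal K(P)$. Any stable trajectories $z,\tilde z$ from $(t,\xi)$ satisfy*
$$\langle z,\tilde z\rangle=P[t,\xi]+\mathbb E\int_t^\infty\big[(u+K'x)^\top\Upsilon(\tilde u+K'\tilde x)-x^\top\Delta\tilde x\big]ds.\tag{15}$$

3) *If $K\in\mathcal Z_\alpha$, there is a constant $c_K$ such that every trajectory satisfies*
$$\|z\|_2^2\le c_K\Big(\mathbb E|\xi|^2+\mathbb E\int_t^\infty|u+Kx|^2ds\Big).\tag{16}$$

By (6), Lemma 2 applies to the value of any $K\in\mathcal Z_\alpha$, with $\Delta=\|K-\mathcal K(P)\|_\Upsilon^2$.

**Lemma 4.** *Let $K\in\mathcal Z_\alpha$ have value $P$, and put $K'=\mathcal K(P)$ and $\Delta=\|K-K'\|_\Upsilon^2$. Then $K'\in\mathcal Z_\alpha$, and its value satisfies $P'\le P$. For every stable trajectory $\tilde z$ from a unit pair $(t,\xi)$,*
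$$\big(P[t,\xi]-J(\tilde z)\big)_+^2\le4c_0\|\Delta\|_*\,(1+\|\tilde z\|_2^2)\,(P-P')[t,\xi].\tag{17}$$

Appendices A–D contain the proofs.

*Remark 2.* The second inequality in (13) uses the classical stopping argument of Garsia [19]. BMO bounds are known for exact solutions of the BSRE [11], [15], and matrix inversion was applied to that equation in [20]. Lemma 2 covers all bounded nonnegative supersolutions and also bounds their residual. This is why the estimates do not deteriorate along the iteration.

### B. Damped bootstrap policy iteration

As in [1], we require $0\in\mathcal Z_{\alpha_0}$. By Itô's formula for $|x|^2$, this holds whenever
$$\gamma-\alpha_0>\operatorname{ess\,sup}\lambda_{\max}(A+A^\top+C^\top C).$$

> **Algorithm 1 (damped B-PI).** Take $K_0=0$, $\eta\in(0,1)$ and $\tau>0$.
>
> *Phase I.* For $i=1,2,\dots$, until $\alpha_i=\gamma$:
>
> 1. Solve $\mathcal L^{\alpha_{i-1}}_{K_{i-1}}(P_i)+\|K_{i-1}\|_R^2+\Theta=0$ and set $K_i=\mathcal K(P_i)$.
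> 2. Put $\Delta_i=\|K_i-K_{i-1}\|^2_{\Upsilon(P_i)}$ and $\eta_i=\min\{\eta,\tau/\|\Delta_i\|_*\}$, where $\tau/0=\infty$.
> 3. Set
> $$\alpha_i=\min\Big\{\gamma,\ \alpha_{i-1}+\eta_i\frac{\operatorname{ess\,inf}\lambda_{\min}(\|K_i\|_R^2+\Theta)}{\|P_i\|_\infty}\Big\}.\tag{18}$$
>
> Let $\mathbb I$ be the first index with $\alpha_i=\gamma$, or $\infty$ if there is none.
>
> *Phase II.* For $i>\mathbb I$, solve $\mathcal L_{K_{i-1}}(P_i)+\|K_{i-1}\|_R^2+H^\top QH=0$ and set $K_i=\mathcal K(P_i)$.

**Theorem 2.** *Suppose that (11) holds and $0\in\mathcal Z_{\alpha_0}$. Then Algorithm 1 is well defined and has the following properties.*

1) *$\mathbb I<\infty$ if and only if Assumption 1 holds. In that case $K_{\mathbb I}\in\mathcal Z_\gamma$,*
$$\max_{i\le\mathbb I}\|P_i\|_\infty\le\bar p:=\max\Big\{\|P_1\|_\infty,\ \frac{\kappa\max\{2L,32c_0\tau\}}{1-\eta}\Big\},$$
*and*
$$\mathbb I\le1+(\gamma-\alpha_0)L\bar p\,\max\{1/\eta,\ \beta(\bar p)/\tau\}.\tag{19}$$
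*Otherwise, $\alpha_i$ increases to the supremum of those $\alpha\in[0,\gamma]$ for which $\mathcal S_\alpha$ is stabilizable.*

2) *Under Assumption 1, $K_i\in\mathcal Z_\gamma$ and $P_{i+1}\le P_i$ for all $i>\mathbb I$. Moreover, $P_i[t,\xi]\to V(t,\xi)$ for every initial pair.*

3) *Under Assumption 1, (8) has a stabilizing solution if and only if Assumption 2 holds. That solution is then unique. There is a constant $c\ge1$, bounded by a universal polynomial in $n,L,\mu,\bar p$, such that for all $i>\mathbb I$,*
$$\|P_i-P^*\|_\infty+\|K_i-K^*\|_{\rm b}^2\le\frac{c}{i-\mathbb I},\tag{20}$$
$$\|P_i-P^*\|_\infty+\|K_i-K^*\|_{\rm b}\le c\,\|K_{i-1}-K^*\|_{\rm b}^2.\tag{21}$$
*In particular, for $k\ge1$ and $i=\mathbb I+\lceil4c^3\rceil+k$, the left side of (21) is at most $2^{-2^k}$.*

*Statements 2 and 3 also hold if Phase II starts from any stabilizing gain, with $\bar p\ge1$ any bound on the value of that gain.*

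The proof is in Appendix E.

*Remark 3.* For constant coefficients, (18) with $\eta_i=\eta$ is the rule of [1], apart from the cap at $\gamma$, which affects no gain. Thus every terminating run of the algorithm in [1] is a run of Algorithm 1 for large $\tau$.

Theorem 2 also proves termination of the undamped rule, under Assumption 1, whenever
$$\eta\le1/\beta(p_0),\qquad p_0:=\max\{\|P_1\|_\infty,64c_0\kappa\}.$$
Indeed, for $\tau=1$ we then have $\bar p\le p_0$, so (14) gives $\eta_i=\eta$ throughout. We do not decide whether the undamped rule terminates for every $\eta\in(0,1)$.

### C. Constant coefficients and finite horizons

**Corollary 1.** *Let $d=1$, and let the coefficients and the weights $Q,R>0$ be constant. Suppose, as in [1], that the plant is mean square stabilizable, that $[A,H|C]$ is exactly detectable, and that $0\in\mathcal Z_{\alpha_0}$. Then all iterates of Algorithm 1 are constant matrices. The bounds (19)–(21) hold in the spectral norm, with $P^*$ the stabilizing solution of the algebraic Riccati equation.*

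*Proof.* For constant gains, Definition 1 is ordinary mean square stability, so Assumption 1 holds. The algebraic Lyapunov equation of a constant stabilizing gain is solvable. By Lemma 3, its solution is the solution of (12), so the iterates are constant.

Under the stated hypotheses, the algebraic Riccati equation has a stabilizing solution $P^*\ge0$ ([21, Theorem 4.1]; see [1, Theorem 1]). It solves (8), so statement 3 of Theorem 2 gives Assumption 2 and the rates. ∎

*Remark 4.* In this case $\eta_i$ depends only on $K_{i-1}$, $K_i$ and $D^\top P_iD$. The regression in [1, Algorithm 2] already provides these, so damping requires no additional data.

**Corollary 2.** *Let $T<\infty$, and let $G\ge0$ be bounded and $\mathcal F_T$-measurable. On $[0,T]$, run the Phase II recursion from the zero gain with terminal condition $P_i(T)=G$. The iterates converge to a solution of $\mathcal R(P^*)=0$, $P^*(T)=G$, and (20)–(21) hold with $\mathbb I=0$ for some $c$. Assumptions 1 and 2 are not required.*

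*Proof.* After time $T$, set $A=-I/2$, $B=C=D=0$, $R=I$ and $\mathcal Q=G$. The zero gain is stabilizing by Gronwall's inequality, and (16) with $K=0$ gives Assumption 2. Inductively, $P_i=G$ on $[T,\infty)$ and $K_i=0$ on $(T,\infty)$. Now apply the last sentence of Theorem 2. ∎

## IV. Example

The following scalar plant shows that unbounded gains cannot be avoided. Let $\zeta_0=1$ and $\zeta_k=\operatorname{sgn}(w(k)-w(k-1/k))$ for $k\ge1$. Consider
$$dx=Ax\,ds+u\,dw,\qquad A=\zeta_k\ \text{ on }(k,k+1],$$
with $H=Q=R=1$. Assumption 2 holds with $\mu=1$.

*The plant is stabilizable.* Write $\zeta_k=\int_{k-1}^kh_k\,dw$, where $h_k$ is independent of $\mathcal F_{k-1}$ and $\mathbb E\int_{k-1}^k h_k^2\,ds=1$. From $(t,\xi)$, use $u=0$ until $k_0=\lceil t\rceil$. On $(k-1,k]$, $k>k_0$, use
$$u(s)=-x(k-1)\,e^{\zeta_{k-1}(s-k+1)}h_k(s).$$
Then
$$x(k)=x(k-1)e^{\zeta_{k-1}}(1-\zeta_k),\qquad \mathbb E\int_{k-1}^k|z|^2ds\le3e^2\,\mathbb E\,x(k-1)^2.$$
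For $k>k_0$, $x(k)$ vanishes unless $\zeta_k=-1$. Hence $\mathbb E\,x(k+1)^2=2e^{-2}\,\mathbb E\,x(k)^2$, and Assumption 1 follows.

*No bounded gain is stabilizing.* Let $|K|\le b$ and $x_0\ne0$. Let $\mathcal E_k$ be the stochastic exponential of $-\int K\,dw$ started at time $k-1$. The positive variables $Y_k=x(k)^2e^{2\zeta_k}$ satisfy $Y_k=Y_{k-1}(\mathcal E_k(k)e^{\zeta_k})^2$. Since $\zeta_k$ is centered and independent of $\mathcal F_{k-1/k}$,
$$\big|\mathbb E_{k-1}[\mathcal E_k(k)\zeta_k]\big|=\big|\mathbb E_{k-1}[(\mathcal E_k(k)-\mathcal E_k(k-1/k))\zeta_k]\big|\le be^{b^2/2}k^{-1/2}.$$
As $e^{\zeta_k}=\cosh1+\zeta_k\sinh1$, it follows that $\mathbb E_{k-1}[\mathcal E_k(k)e^{\zeta_k}]\to\cosh1>\sqrt2$ uniformly. Jensen's inequality gives $\mathbb EY_k\ge2\,\mathbb EY_{k-1}$ for large $k$, so $\mathbb E\,x(k)^2\to\infty$.

Nevertheless, for $\gamma-\alpha_0>2$, Algorithm 1 passes from the zero gain to a stabilizing gain in finitely many steps and then converges quadratically.

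## V. Conclusion

With a damped shift update, bootstrap policy iteration extends to linear Itô systems with bounded predictable coefficients. Its first phase terminates exactly for uniformly stabilizable systems, with an explicit bound. Its second phase converges quadratically whenever the BSRE has a stabilizing solution. We assumed exact policy evaluation. Data-driven evaluation for random coefficients and indefinite weights are not treated.

## Appendix

### A. Proof of Lemma 1

Assume $\mathcal N<\infty$. Let $t_k=t+k$. Let $Y_k$ be the supremum of $|x(s)|^2$ over $s\in[t_k,t_{k+1}]$ with $s\le\sigma$, and zero if there is no such $s$.

For $k\ge1$, put $\chi(s)=\min\{1,s-t_{k-1}\}$ on $[t_{k-1},t_{k+1}]$. Then $\chi x$ starts from zero, and
$$d(\chi x)=\chi'x\,ds+\chi(A_\alpha x+Bu)\,ds+\chi\sum_j(C_jx+D_ju)\,dw_j.$$
The Cauchy–Schwarz and Doob inequalities give
$$\mathbb EY_k\le3(1+4L^2+8L^2)\,\mathbb E\int_{t_{k-1}}^{t_{k+1}}1_{\{s\le\sigma\}}|z|^2ds.$$
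Similarly, $\mathbb EY_0\le3\,\mathbb E|\xi|^2+30L^2\,\mathbb E\int_t^{t_1\wedge\sigma}|z|^2ds$. Almost every time lies in at most two of these intervals, so $\sum_k\mathbb EY_k\le c_0\mathcal N$. This proves the first inequality in (13). For stable $z$ and $\sigma=\infty$, it also gives $Y_k\to0$ almost surely.

On $[t_k,t_{k+1}]$, the càdlàg process $s\mapsto\mathbb E_s\int_s^{t_{k+1}}|G|\,dr$ is bounded by $\|G\|_*$, and hence so is its value at stopping times. For $\lambda>0$, let $\sigma_\lambda=\inf\{s\ge t_k:|x(s)|^2>\lambda\}$. The event $F_\lambda=\{\sigma_\lambda<\sigma\wedge t_{k+1}\}$ belongs to $\mathcal F_{\sigma_\lambda}$ and is contained in $\{Y_k>\lambda\}$. Therefore
$$\mathbb E\int_{t_k}^{t_{k+1}}1_{\{s\le\sigma,\ |x|^2>\lambda\}}|G|\,ds\le\mathbb E\Big[1_{F_\lambda}\int_{\sigma_\lambda}^{t_{k+1}}|G|\,ds\Big]\le\|G\|_*\,\mathbb P(Y_k>\lambda).$$
Integrate over $\lambda$ and sum over $k$. ∎

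### B. Proof of Lemma 2

Put $\varepsilon=1/(8L^3)$, $N=(P+\varepsilon I)^{-1}$ and $K=\mathcal K(P)$. Then
$$(2p)^{-1}I\le N\le8L^3I,\qquad|NP|\le1.$$
The function $P\mapsto\operatorname{tr}(P+\varepsilon I)^{-1}$ is smooth and convex on $\{P>-\varepsilon I\}$. In Itô's formula, the second-order and jump terms due to $M$ are therefore nonnegative. There are no cross terms, since $[M,w_j]=0$. Hence
$$\operatorname{tr}N-\int\operatorname{tr}(NGN)\,ds,\qquad G:=-\dot P+\Lambda^\top\mathbf N\Lambda,$$
is a local submartingale.

By (6), $\mathcal L_K^\alpha(P)+\|K\|_R^2+\mathcal Q+\Delta=0$. With $U=\Lambda+(\mathbf P+\varepsilon I)C_K$, this gives
$$G=\Delta+\mathcal Q+U^\top\mathbf NU+\|K\|_R^2-\varepsilon C_K^\top C_K-(PBK+K^\top B^\top P)+A_\alpha^\top P+PA_\alpha.$$
By (11) and Young's inequality,
$$\varepsilon C_K^\top C_K\le\tfrac14I+\tfrac14\|K\|_R^2,\qquad PBK+K^\top B^\top P\le\tfrac14\|K\|_R^2+4L^3P^2.$$
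Set $G_+=\Delta+U^\top\mathbf NU+\frac12\|K\|_R^2\ge0$. Then
$$\operatorname{tr}(NGN)\ge\operatorname{tr}(NG_+N)-n(16L^6+4L^3+16L^4)\ge\frac{\operatorname{tr}G_+}{4p^2}-36nL^6.$$
Since $0\le\operatorname{tr}N\le8nL^3$, localization and monotone convergence on $[t,t+1]$ yield
$$\|\operatorname{tr}G_+\|_*\le4p^2\cdot44nL^6=\beta(p).$$
All the claims now follow from
$$|\Delta|\le\operatorname{tr}G_+,\quad|K|^2\le2L\operatorname{tr}G_+,\quad|U|^2\le2p\operatorname{tr}G_+,\quad|\Lambda|\le|U|+2pL(1+|K|).\qquad∎$$

### C. Proof of Lemma 3

1) Let $X$ be the closed-loop fundamental matrix with $X(0)=I$. It is the stochastic exponential of a continuous matrix semimartingale. Hence it is invertible, and $X^{-1}$ is a continuous semimartingale [22, Ch. V]. With $W=\mathcal Q+\|K\|_R^2$, define
$$P(t)=X(t)^{-\top}\,\mathbb E_t\Big[\int_t^\infty X^\top WX\,ds\Big]X(t)^{-1}.$$
The closed-loop state from $(t,\xi)$ is $X(s)X(t)^{-1}\xi$, so $P[t,\xi]=J(z)$. As $K\in\mathcal Z_\alpha$, $P$ is a bounded càdlàg semimartingale.

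A bounded semimartingale is special, and its local martingale part has bounded jumps [23, Lemma I.4.24]. The Kunita–Watanabe decomposition thus gives $dP=dF+\sum_j\Lambda_jdw_j+dM$, where $F$ is predictable of finite variation and $[M,w_j]=0$.

The process $X^\top PX+\int X^\top WX\,ds$ is a martingale. By the product rule, its predictable finite variation part is $\int X^\top(dF+(\ell+W)\,ds)X$, where $\ell$ collects the terms of $\mathcal L_K^\alpha(P)$ other than $\dot P$. This part vanishes and $X$ is invertible, so $dF=-(\ell+W)\,ds$. Hence $P\in\mathcal P$ solves (12).

For any solution of (12), $x^\top Px+\int x^\top Wx\,ds$ is a local martingale along the closed loop. By Lemma 1, it is dominated by an integrable variable and $x(s)\to0$. Thus $P[t,\xi]=J(z)$, which proves uniqueness.

2) By Lemmas 1 and 2, all drift terms in (7) are absolutely integrable on $[t,\infty)\times\Omega$. Also, $\sup_s|x^\top P\tilde x|$ is integrable and $x^\top P\tilde x\to0$. The local martingale in (7) is therefore uniformly integrable, and taking expectations gives (15).

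3) Let $P$ be the value of $K$ for the weight $\Theta$, with the corresponding $K'$ and $\Delta$. Put $v=u+Kx$. For $a>0$,
$$\|u+K'x\|_\Upsilon^2-x^\top\Delta x\le(1+1/a)\|v\|_\Upsilon^2+a\,x^\top\Delta x.$$
Take stopping times $\sigma_k\uparrow\infty$ that localize (7) with $\tilde z=z$ and make $Z_k:=\mathbb E\int_t^{\sigma_k}|z|^2ds$ finite. By (13),
$$L^{-1}Z_k\le P[t,\xi]+(1+1/a)\,\mathbb E\int_t^\infty\|v\|_\Upsilon^2ds+ac_0\|\Delta\|_*(\mathbb E|\xi|^2+Z_k).$$
By Lemma 2, we can choose $a$ with $ac_0\|\Delta\|_*\le1/(2L)$. Absorb the last term in $Z_k$ and let $k\to\infty$. ∎

### D. Proof of Lemma 4

Let $z$ be the closed-loop trajectory of $K'$ from $(t,\xi)$. By (7),
$$x^\top Px+\int\big(x^\top\mathcal Qx+\|u\|_R^2+x^\top\Delta x\big)ds$$
is a nonnegative local martingale. Hence
$$\mathbb E\int_t^\infty|u+Kx|^2ds\le L\,\mathbb E\int_t^\infty x^\top\Delta x\,ds\le L\|P\|_\infty\,\mathbb E|\xi|^2,$$
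and (16) gives $K'\in\mathcal Z_\alpha$.

Since $u+K'x=0$, identity (15) reads
$$P[t,\xi]=\langle z,\tilde z\rangle+\mathbb E\int_t^\infty x^\top\Delta\tilde x\,ds\tag{22}$$
for every stable $\tilde z$ from $(t,\xi)$. Taking $\tilde z=z$ shows that
$$(P-P')[t,\xi]=\mathbb E\int_t^\infty x^\top\Delta x\,ds\ge0.$$
For general $\tilde z$, we have $2\langle z,\tilde z\rangle\le J(z)+J(\tilde z)\le P[t,\xi]+J(\tilde z)$. Substituting this into (22) and using Cauchy–Schwarz gives
$$\tfrac12\big(P[t,\xi]-J(\tilde z)\big)\le\big((P-P')[t,\xi]\big)^{1/2}\Big(\mathbb E\int_t^\infty\tilde x^\top\Delta\tilde x\,ds\Big)^{1/2}.$$
Bounding the last factor by (13) proves (17). ∎

### E. Proof of Theorem 2

**1) Phase I.**

*Each step is well defined.* Suppose $K_{i-1}\in\mathcal Z_{\alpha_{i-1}}$. By Lemmas 2–4, $P_i$ exists, $\eta_i>0$, and $K_i\in\mathcal Z_{\alpha_{i-1}}$ has a value $P_i'\le P_i$. Put $W_i=\Theta+\|K_i\|_R^2$. By (18),
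$$\mathcal L_{K_i}^{\alpha_i}(P_i')=-W_i+(\alpha_i-\alpha_{i-1})P_i'\le-(1-\eta_i)W_i.$$
Along the closed loop of $K_i$ in $\mathcal S_{\alpha_i}$, the process $x^\top P_i'x+(1-\eta_i)\int x^\top W_ix\,ds$ is thus a nonnegative local supermartingale. Hence $K_i\in\mathcal Z_{\alpha_i}$. Its value $P_i^+$ in $\mathcal S_{\alpha_i}$, for the weight $\Theta$, satisfies
$$P_i^+\le P_i'/(1-\eta_i).\tag{23}$$
For $i<\mathbb I$ we have $P_i^+=P_{i+1}$. If $\mathbb I<\infty$, then $K_{\mathbb I}\in\mathcal Z_\gamma$, which implies Assumption 1.

*The values stay bounded.* Suppose that some $\mathcal S_{\bar\alpha}$ is stabilizable with constant $\kappa$ and that all $\alpha_i\le\bar\alpha$. Multiplication by $e^{-(\bar\alpha-\alpha)(s-t)/2}$ maps its trajectories to those of $\mathcal S_\alpha$. So every $\mathcal S_\alpha$ with $\alpha\le\bar\alpha$ is stabilizable with the same constant.

Fix a unit pair, and let $a,a',a^+$ be the numbers $P_i[t,\xi]$, $P_i'[t,\xi]$, $P_i^+[t,\xi]$. In (17), choose $\tilde z$ with $\|\tilde z\|_2^2\le\kappa$, so that $J(\tilde z)\le L\kappa$. Since $\eta_i\|\Delta_i\|_*\le\tau$,
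$$\eta_i(a-L\kappa)_+^2\le8c_0\kappa\tau\,(a-a').$$
Let $a_0=\kappa\max\{2L,32c_0\tau\}$. There are two cases.

- If $a\ge a_0$, then $(a-L\kappa)^2\ge a^2/4\ge8c_0\kappa\tau a$. Hence $a'\le(1-\eta_i)a$, and (23) gives $a^+\le a$.
- If $a<a_0$, then (23) gives $a^+\le a_0/(1-\eta)$.

By induction, $\|P_i\|_\infty\le\bar p$ and $\|P_i^+\|_\infty\le\bar p$ throughout Phase I.

*Termination.* By (14), $\|\Delta_i\|_*\le\beta(\bar p)$. Thus, for $i<\mathbb I$,
$$\alpha_i-\alpha_{i-1}\ge\frac{\min\{\eta,\tau/\beta(\bar p)\}}{L\bar p},$$
which forces $\mathbb I<\infty$. Under Assumption 1 we take $\bar\alpha=\gamma$ and obtain (19).

If $\mathbb I=\infty$, the same argument shows that $\mathcal S_{\bar\alpha}$ is not stabilizable for any $\bar\alpha\ge\lim_i\alpha_i$. Each $\mathcal S_{\alpha_i}$ is stabilizable, which identifies the limit.

**2) Phase II.**

From now on, $\alpha=\gamma$ and $\mathcal Q=H^\top QH$. Since $\mathcal Q\le L^2\Theta$, we have $P_{\mathbb I+1}\le L^2P_{\mathbb I}^+\le\hat pI$, where $\hat p:=L^2\bar p$. Only this bound and $K_{\mathbb I}\in\mathcal Z_\gamma$ are used below, which justifies the last sentence of the theorem.

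By Lemma 4, all $K_i$ are stabilizing and the $P_i$ decrease. By Lemma 3, $P_i[t,\xi]\ge V(t,\xi)$. For a unit pair and any stable $\tilde z$, (14) and (17) give
$$\big(P_i[t,\xi]-J(\tilde z)\big)_+^2\le4c_0\beta(\hat p)(1+\|\tilde z\|_2^2)(P_i-P_{i+1})[t,\xi].\tag{24}$$
The right side tends to zero. Hence $\lim_iP_i[t,\xi]\le J(\tilde z)$ for every stable $\tilde z$, and the limit is $V(t,\xi)$. General initial pairs follow by scaling.

**3) The Riccati equation and the rates.**

*Necessity and uniqueness.* If $P^*$ is a stabilizing solution, (15) gives
$$J(z)=P^*[t,\xi]+\mathbb E\int_t^\infty\|u+K^*x\|^2_{\Upsilon(P^*)}ds\tag{25}$$
for all stable $z$. Thus $P^*[t,\xi]=V(t,\xi)$, which proves uniqueness. Combining (25) with (16) for $K^*$ gives Assumption 2.

Now suppose that Assumption 2 holds. Below, $c$ denotes constants bounded by polynomials in $n,L,\mu,\hat p$.

*Uniform convergence of the values.* Fix a unit pair and put $e_i=P_i[t,\xi]-V(t,\xi)$. A minimizing sequence $\tilde z$ can be chosen with $J(\tilde z)\le\hat p+1$, so that $\|\tilde z\|_2^2\le\mu(\hat p+2)$. Then (24) gives $e_i^2\le c(e_i-e_{i+1})$. Hence $e_{\mathbb I+1}\le c$, and $1/e_{i+1}\ge1/e_i+1/c$ whenever $e_{i+1}>0$. Uniformly over unit pairs,
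$$0\le P_i[t,\xi]-V(t,\xi)\le c/(i-\mathbb I).\tag{26}$$

*Continuity of policy improvement.* Let $\hat{\mathcal Z}$ be the set of stabilizing gains whose value is at most $\hat pI$. If $K\in\hat{\mathcal Z}$ has value $P$, Lemma 2 and the inequality $|K-\mathcal K(P)|^2\le L|\Delta|$ give
$$\|K\|_{\rm b}+\|\mathcal K(P)\|_{\rm b}+\|\Lambda\|_{\rm b}\le c.\tag{27}$$
Take $K,\tilde K\in\hat{\mathcal Z}$ with values $P,\tilde P$. Put $\Pi=P-\tilde P$, $\Gamma=\Lambda-\tilde\Lambda$, $\tilde K'=\mathcal K(\tilde P)$, and
$$\epsilon=\|\Pi\|_\infty,\qquad r=\|K-\tilde K'\|_{\rm b}^2+\|\tilde K-\tilde K'\|_{\rm b}^2.$$
We claim that
$$\|\mathcal K(P)-\mathcal K(\tilde P)\|_{\rm b}^2\le c\,\epsilon(\epsilon+r).\tag{28}$$
By (6),
$$\mathcal L_K(\Pi)=\|\tilde K-\tilde K'\|^2_{\Upsilon(\tilde P)}-\|K-\tilde K'\|^2_{\Upsilon(\tilde P)}.$$
With (4) and (27), this gives $\|\dot\Pi\|_*\le c(\epsilon+\|\Gamma\|_{\rm b}+r)$. By Itô's formula, $|\Pi|_F^2-\int(2\operatorname{tr}(\Pi\dot\Pi)+|\Gamma|_F^2)\,ds$ is a local submartingale. Therefore
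$$\|\Gamma\|_{\rm b}^2\le n\epsilon^2+2n\epsilon\|\dot\Pi\|_*\le c\,\epsilon(\epsilon+\|\Gamma\|_{\rm b}+r).$$
As $\|\Gamma\|_{\rm b}$ is finite, Young's inequality yields $\|\Gamma\|_{\rm b}^2\le c\,\epsilon(\epsilon+r)$. Now (28) follows from (27) and the identity
$$\Upsilon(P)\big(\mathcal K(P)-\tilde K'\big)=B^\top\Pi+D^\top\boldsymbol\Pi(C-D\tilde K')+D^\top\Gamma.$$

*The limit is a stabilizing solution.* By (26)–(28), $\|K_i-K_j\|_{\rm b}^2\le c/(i-\mathbb I)$ for $j\ge i>\mathbb I$. Hence there is a gain $K^*$ with
$$\|K_i-K^*\|_{\rm b}^2\le c/(i-\mathbb I).\tag{29}$$
Let $z_i$ be the closed-loop trajectory of $K_i$ from a unit pair. Since $(z_i+z_j)/2$ is a stable trajectory from the same pair, the parallelogram law gives
$$J(z_i-z_j)\le2J(z_i)+2J(z_j)-4V(t,\xi)\to0.$$
Assumption 2 for the pair $(t,0)$ shows that $(z_i)$ is Cauchy in $\|\cdot\|_2$. On bounded intervals, the state of (1) depends continuously on the control in $L^2$. The limit $z=(x,u)$ is thus a trajectory, with $J(z)=V(t,\xi)$ and $\|z\|_2^2\le\mu(1+\hat p)$. By (13),
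$$\mathbb E\int_t^\infty|K_ix_i-K^*x|^2ds\le2c_0\|K_i\|_{\rm b}^2\|z_i-z\|_2^2+2c_0\|K_i-K^*\|_{\rm b}^2(1+\|z\|_2^2)\to0.$$
So $u=-K^*x$. It follows that $K^*\in\hat{\mathcal Z}$ and that its value satisfies $P^*[t,\xi]=V(t,\xi)$.

Apply (28) to $K_{i-1}$ and $K^*$. By (26), $K_i=\mathcal K(P_i)\to\mathcal K(P^*)$, so $K^*=\mathcal K(P^*)$. Then (6) gives $\mathcal R(P^*)=0$. Inequalities (26) and (29) prove (20).

*Quadratic convergence.* Put $r=\|K_{i-1}-K^*\|_{\rm b}^2$. Apply (25) to the closed loop of $K_{i-1}$ from a unit pair. This trajectory has $\|z\|_2^2\le\mu(1+\hat p)$, so (13) gives $\|P_i-P^*\|_\infty\le cr$. Then (28), with $K=K_{i-1}$ and $\tilde K=\tilde K'=K^*$, gives $\|K_i-K^*\|_{\rm b}^2\le cr^2$. This proves (21).

Finally, fix one $c$ for both (20) and (21). At $i=\mathbb I+\lceil4c^3\rceil$, (20) gives $c\|K_i-K^*\|_{\rm b}\le1/2$. Iterating (21) gives the bound $2^{-2^k}$. ∎

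### F. Proof of Theorem 1

Here constants may depend on all the data. Along the closed loop of $K^*$, Lemma 1 gives $\mathbb E|x(s)|^2\le c\,\mathbb E|x(r)|^2$ for $t\le r\le s$. Integrating over $r$ gives $(s-t)\,\mathbb E|x(s)|^2\le c\,\mathbb E|\xi|^2$. Iterating this bound yields, for some $\nu>0$ and all initial pairs,
$$\mathbb E|x(s)|^2\le ce^{-\nu(s-t)}\,\mathbb E|\xi|^2.\tag{30}$$
Taking $\xi=1_Fv$ gives the same bound conditionally on $\mathcal F_t$.

Let $X$ be the fundamental matrix of $K^*$. Then
$$\varphi(t)=-X(t)^{-\top}\,\mathbb E_t\int_t^\infty X^\top H^\top Qy_d\,ds$$
is bounded. As in Appendix C, it has the form (3) and solves (9). The process $|\varphi|^2-\int(2\varphi^\top\dot\varphi+|\psi|^2)\,ds$ is a local submartingale, and (9) gives
$$2\varphi^\top\dot\varphi+|\psi|^2\ge\tfrac12|\psi|^2-c(1+|K^*|^2).$$
Since $\|K^*\|_{\rm b}<\infty$ by Lemma 2, both $\|\psi\|_{\rm b}$ and $\|f\|_{\rm b}$ are finite.

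Under (10), the trajectory is the free closed-loop response plus the responses to the inputs $-f1_{(k,k+1]}$, $k\ge0$. By (16) and (13), these responses have uniformly bounded $\|z\|_2$ and $\mathbb E\sup|x|^2$. By (30), the $k$th response decays exponentially after time $k+1$. Summing shows that $\sup_T\mathbb E|x(T)|^2<\infty$ and that $u^*$ is admissible.

For any admissible $u$, (9) gives
$$d(\varphi^\top x)\doteq\big[y_d^\top Qy+f^\top\Upsilon(u+K^*x)\big]ds,\qquad\Upsilon=\Upsilon(P^*).$$
Add twice this identity to (7) with $P=P^*$ and $\tilde z=z$. Lemma 1 with $\sigma=T$ justifies taking expectations, and we obtain
$$\mathbb E\int_0^T\big(\|y-y_d\|_Q^2+\|u\|_R^2\big)ds=\mathbb E\int_0^T\|u+K^*x+f\|_\Upsilon^2\,ds+\mathbb E\int_0^T\big(\|y_d\|_Q^2-\|f\|_\Upsilon^2\big)ds+o(T).$$
The second integral on the right does not depend on $u$. The first is nonnegative and vanishes for $u^*$. Hence $P_d(u)\ge P_d(u^*)$. ∎

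## References

[1] J. Chen, Z. Xu, and X. Wang, "Bootstrap policy iteration for stochastic linear quadratic tracking with multiplicative noise," arXiv:2508.20394, 2025.

[2] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[3] T. Damm and D. Hinrichsen, "Newton's method for a rational matrix equation occurring in stochastic control," *Linear Algebra Appl.*, vols. 332–334, 2001.

[4] A. Lamperski, "Computing stabilizing linear controllers via policy iteration," in *Proc. IEEE Conf. Decision and Control*, 2020.

[5] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," arXiv:2110.06418, 2021.

[6] C. Chen, F. L. Lewis, and B. Li, "Homotopic policy iteration-based learning design for unknown linear continuous-time systems," *Automatica*, vol. 138, 2022.

[7] X. Zhang and G. Jia, "Computing stabilizing feedback gains for stochastic linear systems via policy iteration method," arXiv:2508.05214, 2025.

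[8] X. Cao, B.-C. Wang, and Y. Cao, "Stabilizer design for policy iteration in stochastic linear quadratic control: A spectrum-assignment approach," arXiv:2608.05953, 2026.

[9] J.-M. Bismut, "Linear quadratic optimal stochastic control with random coefficients," *SIAM J. Control Optim.*, vol. 14, 1976.

[10] S. Peng, "Stochastic Hamilton–Jacobi–Bellman equations," *SIAM J. Control Optim.*, vol. 30, 1992.

[11] S. Tang, "General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations," *SIAM J. Control Optim.*, vol. 42, 2003.

[12] S. Tang, "Dynamic programming for general linear quadratic optimal stochastic control with random coefficients," *SIAM J. Control Optim.*, vol. 53, 2015.

[13] F. Zhang, Y. Dong, and Q. Meng, "Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients," arXiv:1808.08336, 2018.

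[14] J. Sun, J. Xiong, and J. Yong, "Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls," arXiv:1809.00261, 2018.

[15] G. Guatteri and F. Masiero, "Infinite horizon and ergodic optimal quadratic control for an affine equation with stochastic coefficients," arXiv:0707.0606, 2007.

[16] X. Lin and N. Touzi, "Ergodic linear-quadratic optimal control with stochastic coefficients," arXiv:2610.30219, 2026.

[17] Z. Huang, G. Shao, L. Wang, and Q. Zhang, "A two-sided monotone iteration for extended stochastic Riccati equations: Convergence and stability," arXiv:2608.07977, 2026.

[18] "Mean-field stochastic linear-quadratic control problems with random coefficients: An operator-theoretic Lyapunov–Riccati framework," arXiv:2612.20399, 2026.

[19] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

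[20] M. Kohlmann and S. Tang, "Multidimensional backward stochastic Riccati equations and applications," *SIAM J. Control Optim.*, vol. 41, 2003.

[21] W. Zhang, H. Zhang, and B.-S. Chen, "Generalized Lyapunov equation approach to state-dependent stochastic stabilization/detectability criterion," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[22] P. Protter, *Stochastic Integration and Differential Equations*, 2nd ed. Springer, 2004.

[23] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
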